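# The Optimal Convergence Rate for One-Dimensional Optimization under the Wiener Measure, beyond Leading Order

Claude

*Autonomous unpublished manuscript*

We determine the best almost sure rate at which the minimum of a Wiener path can be approximated from $n$ adaptively chosen values. The optimal error is
$$\exp\left(-\frac{n}{2\Lambda(\log n)+O(\log\log n)}\right),$$
where $\Lambda$ is an explicit function with $\Lambda(\lambda)=\lambda+(1+o(1))\sqrt{2\lambda\log\lambda}$. This gives the exponent to infinitely many orders. The rate is attained by one deterministic algorithm, which does not depend on $n$ and converges for every continuous function. The matching lower bound holds for all adaptive algorithms, including randomized ones.

*Key Words:* Wiener measure; global optimization; adaptive algorithms; lower bounds.

## 1. INTRODUCTION

How accurately can the minimum of a continuous function be found from $n$ sequentially chosen values? Continuity alone gives no worst-case bound, so the question is usually asked for a random function. Let $\{X(t):0\le t\le1\}$ be a standard Wiener process with minimum $M$. An *algorithm* chooses points $t_1,t_2,\dots$, each a measurable function of the earlier values and of a random seed independent of $X$. With $t_0=0$, its error is
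$$\Delta_n=M_n-M,\qquad M_n=\min_{0\le i\le n}X(t_i).$$

For nonadaptive algorithms the optimal order is $n^{-1/2}$ (Ritter [12]). Calvin [2] obtained order $n^{-1+\delta}$ by adaptation. In [3] he studied a variant of Kushner's method [10] governed by a sequence $\gamma_n\uparrow\infty$. The main theorem there (Theorem 6.2) asserts that, along certain stopping times $n_k$ and for every $\varepsilon>0$,
$$\exp\left(\frac{(1-\varepsilon)n_k}{16\gamma_{n_k}^2}\right)\Delta_{n_k}\xrightarrow{P}0,\qquad \exp\left(\frac{(1+\varepsilon)n_k}{2\gamma_{n_k}^2}\right)\Delta_{n_k}\xrightarrow{P}\infty .\tag{1}$$
He later proved a lower bound of the form $\exp(-cn/\log n)$ for arbitrary algorithms [4]. A related algorithm was analyzed in probability in [5], and Calvin, Hefter, and Herzwurm [6] showed that it achieves any polynomial order in $L_p$. They remark that they know of no algorithm matching the lower bound. Grill, Valko, and Munos [9] reach error $\varepsilon$ with probability $1-\varepsilon$ using $O(\log^2(1/\varepsilon))$ observations on average.

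This paper gives upper and lower bounds that agree well beyond the leading term of the exponent. Let $\varphi$ be the standard normal density and $\Psi$ its upper tail, and set
$$\Lambda(\lambda)=\lambda+\min_{y\ge0}\left\{y\sqrt{2\lambda}+\lambda\Psi(y)\right\}.\tag{2}$$
We construct an algorithm for which, almost surely,
$$\frac{n}{\log(1/\Delta_n)}=2\Lambda(\log n)+O(\log\log n),\tag{3}$$
and we show that no algorithm can improve on (3) except in the remainder. For $\lambda>4\pi$ the minimum in (2) is at $a=\sqrt{\log(\lambda/4\pi)}$, which gives the asymptotic series
$$\Lambda(\lambda)-\lambda=\sqrt{2\lambda}\left(a+\frac{\Psi(a)}{\varphi(a)}\right)\sim\sqrt{2\lambda}\left(a+\frac1a-\frac1{a^3}+\frac3{a^5}-\cdots\right).$$
At $\lambda=\log n$, every term of this series dominates the remainder in (3). In particular, the optimal exponent is
$$\log\frac1{\Delta_n}=\frac{n}{2\log n}\left(1-(1+o(1))\sqrt{\frac{2\log\log n}{\log n}}\right).$$

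Our lower bound holds for all large $n$ simultaneously, so it applies along stopping times. It shows that the first assertion in (1) is false when $\limsup\gamma_n^2/\log n<1/8$; the need for some such restriction is already suggested by [4]. When $\gamma_n^2\ge\frac18\log n$, the error in (3) is smaller than that assertion guarantees, and our bound holds almost surely along the full sequence.

Here is an informal explanation of (2). Put $\lambda\approx\log n$. Give each gap between observations a *size*, normalized so that a gap of size 1 hides a new minimum with probability $e^{-\lambda}$. To reach error $e^{-L}$, an algorithm must cut a total size of about $2\lambda L$ into pieces of size at most 1. But the size of a piece depends on the value observed at the cut, and it misses its intended value by a normal error with standard deviation about $\sigma=\sqrt{2/\lambda}$. Aiming at size $1-y\sigma$ wastes $y\sigma$ per piece and forces an extra cut with probability $\Psi(y)$. The best choice of $y$ gives (2). The main work is to prove that no other way of cutting does better.

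The size is a multiple of the quantity $\rho_i^n$ of [3]. Its integral representation, and the growth $4\log(1/\varepsilon)$ of $\int(X-M+\varepsilon)^{-2}$, also come from that paper. Our bisection subroutine follows the optimistic principle of [9]. The plan of first estimating the extremum and then scanning was used by Odlyzko [11] for the simple random walk.

Section 2 defines the algorithm, Section 3 proves its convergence, and Section 4 counts its observations. Section 5 studies the gaps left by an arbitrary algorithm. The main result is Theorem 6.1, in the last section.

## 2. DEFINITION OF THE ALGORITHM

The letter $C$ denotes absolute constants. For $\lambda>4\pi$ write
$$\sigma=\sqrt{2/\lambda},\qquad a=\sqrt{\log(\lambda/4\pi)},\qquad w=a\sigma+\Psi(a)=\min_{y\ge0}\{y\sigma+\Psi(y)\}.\tag{4}$$
Then $\varphi(a)=\sigma$, $\Lambda(\lambda)=\lambda(1+w)$, and $\Lambda'(\lambda)=1+a\sigma/2+\Psi(a)\in(1,2)$. As $\lambda\to\infty$ we have $w\sim a\sigma$ and $\lambda w^2\sim2\log\lambda$.

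A *gap* is a closed interval between consecutive observed points. Once $X(1)$ is known, the path consists, given the observations, of independent Brownian bridges on the gaps. For adaptive observations this follows by induction from the Markov property.

Fix $\lambda$ and a level $m$. Let $I=[u,v]$ be such that $y_u=X(u)-m$ and $y_v=X(v)-m$ are positive, and let $\bar y$ interpolate these two values linearly. Define the *coordinate* of $t\in I$ and the *size* of $I$ by
$$x(t)=\frac1{\sigma^2}\int_u^t\bar y^{-2}=\frac{t-u}{\sigma^2y_u\bar y(t)},\qquad s(I)=x(v)=\frac{v-u}{\sigma^2y_uy_v}.$$
Call $I$ *long* if $s(I)>1$. The *mass* of a set $J$ is
$$A(J)=\frac1{\sigma^2}\int_J(X(t)-m)^{-2}\,dt .$$
The following is a form of the classical time change of the Brownian bridge.

**LEMMA 2.1.** *Suppose that $X$ is a Brownian bridge on $I$, and let $s=s(I)$. Define $B$ by*
$$X(t)-m=\bar y(t)\bigl(1+\sigma B(x(t))\bigr).$$
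*Then $B$ is a Brownian bridge from 0 to 0 on $[0,s]$, and $X$ reaches $m$ on $I$ with probability $e^{-\lambda/s}$. If $I$ is cut at coordinate $p$ and $\xi=1+\sigma B(p)>0$, the two pieces have sizes $p/\xi$ and $(s-p)/\xi$. The left piece has mass $\int_0^p(1+\sigma B(x))^{-2}dx$.*

*Proof.* For $t\le t'$ the covariance of $(X-m)/\bar y$ is
$$\frac{(t-u)(v-t')}{(v-u)\bar y(t)\bar y(t')}=\sigma^2\,\frac{x(t)(s-x(t'))}{s}.$$
The crossing probability is $\exp(-2y_uy_v/(v-u))$ by reflection. The other statements follow by substitution. ∎

We call $p$ and $s-p$ the *nominal sizes* of the pieces.

The algorithm works in stages. Set $\ell_1=3$ and
$$\lambda_j=13+\log\ell_j+7\log\log\ell_j,\qquad D_j=\lceil\lambda_j^6\rceil,\qquad \ell_{j+1}=\ell_j+D_j,$$
$$b_j=5\sqrt{\lambda_j},\qquad \beta_j=12\sqrt{\log\lambda_j}.$$
These values are chosen to simplify the proofs and are not meant for practical use. Comparison with $\sum_\ell1/(\ell\log^2\ell)$ gives
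$$\sum_j\frac{D_j}{\ell_j\lambda_j^2}<\infty,\qquad \sum_jD_j\lambda_j^5e^{-\lambda_j}<\infty.\tag{5}$$

A dyadic interval of length $2^{-\ell}$ has *depth* $\ell$. *Run $k$* observes the endpoints of all dyadic intervals of depth $\ell_k$. Starting with the family of these intervals, it performs stages $k,k+1,\dots$ of Fig. 1, passing the output of each stage to the next. A run uses only its own observations, and its *record* is the least value it has seen. Repeated observations are counted each time.

```
Bisect(𝒜, j, b)
   for ℓ ← ℓ_j + 1 to ℓ_{j+1} do
      observe the midpoints of all members of 𝒜
      replace each member by its two halves
      drop each half whose end values both exceed record + b·2^(−ℓ/2)
   return 𝒜

Stage(𝒜, j)
1. (probe)  𝒜' ← Bisect(𝒜, j, 3β_j)
            S ← union of the dropped intervals;  m ← record
2. (scan)   while S contains a long gap (level m, λ = λ_j) do
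               observe the leftmost such gap at coordinate 1 − aσ
3. return 𝒜'
```
**FIG. 1.** Stage $j$, applied to a family $\mathcal A$ of intervals of depth $\ell_j$.

Lines 1 and 2 are broken off if together they call for more than $D_j\lambda_j^5$ observations, or if at any time in line 2 the set $S$ contains an observed point with value at most $m$. The stage then returns $\mathrm{Bisect}(\mathcal A,j,b_j)$, which we call the *fallback*. A stage that is not broken off is *completed*.

The algorithm begins with run 1. After every stage it observes the next term of a fixed dense sequence of *check points*. Suppose that after stage $j$ of run $k$, some check value seen so far is less than the record of the run minus $b_j2^{-\ell_{j+1}/2}$. Then run $k$ is abandoned and run $k+1$ begins.

## 3. CONVERGENCE

Let $t^*$ be the minimizer, which is almost surely unique and not dyadic, and put $Y=X-M$. We use the following form of Williams' decomposition (see [1]). Given $(t^*,M,X(1))$, the paths $Y(t^*+\cdot)$ and $Y(t^*-\cdot)$ are independent three-dimensional Bessel bridges starting at 0. Recall that between positive endpoints such a bridge is a Brownian bridge conditioned to stay positive.

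**LEMMA 3.1.** *Almost surely, for all sufficiently small positive $d=|t-t^*|$, $y$, and $\eta$,*
$$\sqrt d/\log^2(1/d)\le Y(t)\le\sqrt d\log(1/d),\tag{6}$$
$$\operatorname{Leb}\{t:Y(t)\le y\}\le Cy^2\log\log(1/y),\tag{7}$$
$$\left|\int_{|t-t^*|\ge\eta}Y(t)^{-2}dt-2\log(1/\eta)\right|\le\log^{2/3}(1/\eta).\tag{8}$$

*Proof.* On the first half of its time interval, each Bessel bridge has a law absolutely continuous with respect to that of a three-dimensional Bessel process $R$. On the second half it is bounded away from zero. So it suffices to consider $R$ near 0.

For $R$, (6) follows by time inversion from the Dvoretzky–Erdős test [8] and the law of the iterated logarithm. The bound (7) is due to Ciesielski and Taylor [7].

For (8), let $\tilde R(u)=uR(1/u)$, which is again a Bessel process, and put
$$H(T)=\int_{1/T}^1R^{-2}=\int_1^T\tilde R^{-2}.$$
By Itô's formula, $\log\tilde R(T)-\log\tilde R(1)=W(H(T))+H(T)/2$ for a Wiener process $W$. By (6) the left side is $\frac12\log T+O(\log\log T)$. Since $W(h)=o(h^{2/3})$, we get $H(T)=\log T+o(\log^{2/3}T)$. Adding the two sides of $t^*$ gives (8). ∎

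Let $\mathcal O_j(x)$ be the following event: every dyadic interval $I$ with depth in $[\ell_j,\ell_{j+1}]$ and $\min_IY\le2b_j\sqrt{|I|}$ satisfies $\max_IX-\min_IX\le x\sqrt{|I|}$.

**LEMMA 3.2.** *For $x>0$, $P(\mathcal O_j(x)^c)\le C\lambda_j^7e^{-x^2/9}$. In particular,*
$$P(\mathcal O_j(\beta_j)^c)\le C\lambda_j^{-9},\qquad\sum_jP(\mathcal O_j(b_j)^c)<\infty.$$

*Proof.* Let $N=2^\ell$ and $I=[i/N,(i+1)/N]$, and let $V/\sqrt N$ be the oscillation on $I$. Then $P(V>x)\le2e^{-x^2/8}$. If $\min_IY\le2b_j/\sqrt N$, neither of the paths leading outward from the ends of $I$ falls by more than $(2b_j+V)/\sqrt N$. Their increments are independent of each other and of $V$. So, given $V$, this has probability at most
$$\frac{4(2b_j+V)^2}{\sqrt{(i+1)(N-i)}}.$$
Integrating over $\{V>x\}$ and summing over $i$ gives at most $Cb_j^2e^{-x^2/9}$. There are $D_j+1$ depths. ∎

We say that a run *loses* $t^*$ if one of its stages returns a family that does not cover $t^*$. When analyzing a run, we let it continue forever, whether or not the algorithm would abandon it.

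**THEOREM 3.1.** *The algorithm converges for every continuous function. Under the Wiener measure there is almost surely a last run, and it never loses $t^*$.*

*Proof.* Every stage is finite, so all check points are eventually observed. This proves the first statement.

If a run loses $t^*$, its later observations lie in a compact set not containing $t^*$. Its finitely many earlier values almost surely exceed $M$. Its record therefore stays bounded away from $M$, while the least check value tends to $M$, so the run is abandoned. It remains to show that the probability of abandoning run $k$ tends to zero.

On $\mathcal O_j(b_j)$, each dyadic interval containing $t^*$ with depth $\ell\in[\ell_j,\ell_{j+1}]$ has end values at most $M+b_j2^{-\ell/2}$. Hence the fallback does not drop it. Moreover, if $t^*$ is covered at the end of stage $j$, then
$$\text{record}\le M+b_j2^{-\ell_{j+1}/2},\tag{9}$$
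and the run is not abandoned at that time.

Let $g_j$ be the number of gaps in $S$ at the end of stage $j$ if the stage is completed, and let $g_j=0$ otherwise. None of these gaps is long. By Lemma 2.1, the probability that stage $j$ is completed with $t^*\in S$ is at most $e^{-\lambda_j}Eg_j$.

The left end of such a gap is either the left end of one of at most $2D_j\lambda_j^5$ dropped intervals, or a scan point from a stage $i\le j$. The sets $S$ of completed stages have disjoint interiors, so each scan point is counted at most once. As $\lambda_j$ increases with $j$,
$$\sum_{j\ge k}g_je^{-\lambda_j}\le3\sum_{j\ge k}D_j\lambda_j^5e^{-\lambda_j}.$$
The conclusion follows from (5) and Lemma 3.2. ∎

## 4. THE COST OF A STAGE

Fix a run. In the proofs of this section we omit the subscript $j$ from $\lambda,D,b,\beta$.

**LEMMA 4.1.** *Almost surely, if the run never loses $t^*$, the following holds for all large $j$. The input family of stage $j$, and each family kept by the fallback, has at most $\lambda_j^3$ members. On $\mathcal O_j(\beta_j)$ the same is true of each family kept by the probe. All these families cover $t^*$, and their members satisfy $\min_IY\le2b_j\sqrt{|I|}$.*

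*Proof.* We may assume that $\mathcal O_j(b)$ holds. The input and fallback families then cover $t^*$. So do the probe families on $\mathcal O_j(\beta)$, because the interval containing $t^*$ has end values at most $M+\beta\sqrt{|I|}$.

For large $j$, each of these families was produced by a step of Bisect with threshold at most $b$. Let $h=2^{-\ell}$ be the length of its members. The record at that step was at most $M+b\sqrt h$. Thus each member has $\min Y\le2b\sqrt h$, and so $\max Y\le3b\sqrt h$. By (7) there are at most $Cb^2\log\ell\le\lambda^3$ members. ∎

Put $\theta=1-a\sigma$. We divide the scan observations of a stage into two kinds. An observation is a *repair* if it falls inside the left piece cut off by an earlier advance of that stage; otherwise it is an *advance*. The left pieces of the advances have disjoint interiors. For a scan observation in a gap of size $s$, use Lemma 2.1 to write
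$$\xi=1+\sigma\sqrt{\theta(s-\theta)/s}\;Z,\qquad\Gamma=-2\sigma\int_0^\theta B(x)\,dx.\tag{10}$$
Call stage $j$ *regular* if $\mathcal O_j(\beta)$ holds and, throughout the scan,

- (a) every $Z$ satisfies $|Z|\le\beta$;
- (b) for each $q$, at most $q\Psi(a)+D$ of the first $q$ scan observations have $Z<-a$;
- (c) the running sum of $\Gamma$ over the advances is at least $-D$.

**LEMMA 4.2.** *Stage $j$ is irregular with probability at most $C\lambda_j^{-9}$.*

*Proof.* The scan has at most $D\lambda^5$ observations, and each $Z$ is standard normal given the past. So (a) fails with probability at most $D\lambda^5e^{-\beta^2/2}\le C\lambda^{-61}$.

For (c), enlarge the filtration by revealing, after each advance, the entire path on its left piece. The gap of the next advance still carries a Brownian bridge. Each $\Gamma$ is therefore conditionally centered normal, with variance at most $4\sigma^2/3\le1$. The exponential maximal inequality for martingales bounds the failure probability of each of (b) and (c) by $\exp(-D^2/(2D\lambda^5))\le e^{-\lambda/2}$. Now apply Lemma 3.2. ∎

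**PROPOSITION 4.1.** *Almost surely, if the run never loses $t^*$, the following holds for all large $j$. Stage $j$ makes at most $2D_j\lambda_j^5$ observations. If it is regular, then it is completed, $Y\ge2^{-\ell_{j+1}/2}$ on its set $S$, and the number of its observations is at most*
$$\left(\tfrac12\Lambda(\lambda_j)+C\log\lambda_j\right)\int_SY^{-2}+CD_j.\tag{11}$$

*Proof.* The first statement follows from Lemma 4.1. Suppose that the stage is regular, and put $H=\int_SY^{-2}$.

*The probe.* It makes at most $D\lambda^3$ observations, so it is not broken off. At length $h$ the record is at most $M+\beta\sqrt h$, so a kept interval has $\max Y\le5\beta\sqrt h$. Except at the first depth, a dropped interval of length $h$ therefore has $Y\le5\beta\sqrt{2h}$ and contributes at least $1/(50\beta^2)$ to $H$. The number of bisections is at most the number of intervals dropped or returned. Hence the probe makes at most
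$$50\beta^2H+3\lambda^3\tag{12}$$
observations.

*The mass to be scanned.* Let $I$ be a dropped interval of length $h$, and let $h_*=2^{-\ell_{j+1}}$. The oscillation on the parent of $I$ is at most $\beta\sqrt{2h}$, so
$$X-m\ge(3-\sqrt2)\beta\sqrt h\ge\beta\sqrt h\quad\text{on }I.\tag{13}$$
This gives the stated lower bound on $Y$, and shows that $S$ contains no value at most $m$. At most $2\lambda^3$ intervals are dropped at each depth, so it also gives $H\le D\lambda^3$.

Since $m-M\le\beta\sqrt{h_*}$, (13) implies $Y\le(1+\sqrt{h_*/h})(X-m)$ on $I$. Consequently
$$\int_I(X-m)^{-2}-\int_IY^{-2}\le2\beta^{-2}\sqrt{h_*/h}.$$
Summing over the dropped intervals yields
$$A(S)\le\tfrac12\lambda H+C\lambda^4.\tag{14}$$

*The scan.* By (10), the left piece of an advance can be long only if $Z<-a$. By (a), its size is then at most $\theta+2\sigma\beta$. A repair of this piece has
$$|\xi-1|\le\sigma\beta\sqrt{2\sigma\beta}<a\sigma$$
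for large $j$. It thus has $\xi>\theta$ and produces two pieces of size less than 1. So each advance causes at most one repair, and causes none unless $Z<-a$.

Suppose that $q$ scan observations have been made, of which $q'$ are advances. By (b), $q\le q'+q\Psi(a)+D$. Since $(1+y)^{-2}\ge1-2y$ for $y>-1$, the left piece of an advance has mass at least $\theta+\Gamma$. By (c), $q'\theta\le A(S)+D$. Therefore
$$q\le\frac{A(S)+2D}{(1-a\sigma)(1-\Psi(a))}\le\frac{A(S)+2D}{1-w}.$$
We have $\lambda/(1-w)\le\Lambda(\lambda)+C\log\lambda$. With (12) and (14), this bounds the number of observations at every moment of the scan by (11). That bound is $O(D\lambda^4)$, so the limit $D\lambda^5$ is never reached. ∎

## 5. ASYMPTOTIC BEHAVIOR OF THE GAP SIZES

We now consider arbitrary algorithms. The aim is to show that cutting mass $A$ into pieces of size at most 1 takes about $(1+w)A$ cuts, even if $M$ is known. Throughout this section $\lambda$ is large, and the terms $o(\cdot)$ are uniform as $\lambda\to\infty$.

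Let $P_s$ be the law of the bridge $B$ on $[0,s]$, and let $Q_s$ be this law conditioned on $1+\sigma B>0$. For $0<p\le s$ put
$$\xi=1+\sigma B(p),\qquad A=\int_0^p(1+\sigma B)^{-2},\qquad\Gamma=-2\sigma\int_0^pB.$$
Under $P_s$, the variable $\Gamma$ is centered normal with
$$\operatorname{Var}\Gamma=\sigma^2p^3\left(\frac43-\frac ps\right).\tag{15}$$
Let $g(y)=1-e^{-y}$. By concavity, $\min(1,c)g(y)\le g(cy)\le\max(1,c)g(y)$ for $c,y>0$.

**LEMMA 5.1.** *We have $E_{Q_s}A^{5/4}\le Cp^{5/4}$. For $p<s$, the $Q_s$-density of $\xi$ at $y$ is at most $\max(1,2y)\varphi_r(y-1)$, where $\varphi_r$ is the centered normal density with variance $r=\sigma^2p(s-p)/s$.*

*Proof.* By Lemma 2.1, the density at $y>0$ is
$$f(y)=\varphi_r(y-1)\frac{g(\lambda y/p)\,g(\lambda y/(s-p))}{g(\lambda/s)}.$$
One of $p$ and $s-p$ is at least $s/2$, which gives the second statement.

The function $u\mapsto ug(1/u)$ is increasing, and $r\le s/\lambda$. Using $g(y)\le y$, we obtain for $y\le1/2$
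$$f(y)\le\frac{2y^2\varphi_r(1/2)}{r\,(s/\lambda)g(\lambda/s)}\le\frac{2y^2\varphi_r(1/2)}{r^2g(1/r)}\le Cy^2.$$
Hence $E_{Q_s}\xi^{-5/2}\le C$ for all $p$ and $s$. Jensen's inequality, applied to the integral defining $A$, gives the first statement. ∎

Set $K=1/(256w)$, so that $K\to\infty$ and $K\le1/\sigma$. Let $G$ be the event $\max_{[0,p]}|B|\le7\sqrt{p\log\lambda}$.

**LEMMA 5.2.** *Let $p\le K$. Then $P_s(G^c)\le4\lambda^{-24}$, and on $G$*
$$|\Gamma|\le16wp^{3/2},\qquad0\le A-p-\Gamma\le256w^2p^2.\tag{16}$$
*If also $p<s$, then for every event $\mathcal E$ determined by $B|_{[0,p]}$,*
$$Q_s(\mathcal E\cap G)\ge(1-9w\sqrt p)P_s(\mathcal E)-4\lambda^{-24},\tag{17}$$
*and*
$$Q_s(G^c)\le C\lambda^{-12},\qquad E_{Q_s}[A;G^c]\le\sigma^2,\qquad E_{Q_s}A\le p+Cw^2p^2+\sigma^2.\tag{18}$$

*Proof.* Adding an independent symmetric linear function to $B$ produces a Wiener process. So $P_s(G^c)$ is at most twice the corresponding Wiener probability, which gives the first bound. On $G$ we have $\sigma|B|\le8w\sqrt p=o(1)$ on $[0,p]$. Since $0\le(1+y)^{-2}-1+2y\le4y^2$ for small $|y|$, (16) follows.

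On paths restricted to $[0,p]$, the density of $Q_s$ with respect to $P_s$ is
$$\chi=\mathbf 1\{1+\sigma B>0\text{ on }[0,p]\}\,\frac{g(\lambda\xi/(s-p))}{g(\lambda/s)}.$$
Because
$$0\le-\frac{d}{ds}\log g(\lambda/s)=\frac{\lambda/s^2}{e^{\lambda/s}-1}\le\sigma^2,$$
we have $\min(1,\xi)\le\chi\le e^{\sigma^2p}\max(1,\xi)$ wherever the indicator is 1. Thus $|\chi-1|\le9w\sqrt p$ on $G$, which proves (17).

Also $E_{P_s}\chi^2\le C$. The first two bounds in (18) now follow from the Cauchy–Schwarz and Hölder inequalities and Lemma 5.1. Finally, $G$ is symmetric, so
$$E_{Q_s}[\Gamma;G]=E_{P_s}[\Gamma(\chi-1);G]\le Cw^2p^2.$$
Together with (16), this gives the last bound. ∎

Suppose that an interval of size $s>K/2$ is cut, and let $J$ be one of the pieces, with nominal size $p$. Call $J$ *free* if $p>K$ and $s(J)>K/2$. Otherwise call it a *block*. Put $z_k=k+\frac56w\sqrt k$, and for a block define
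$$\nu(J)=\begin{cases}1+\mathbf 1\{s(J)>1\},&p\le3/2,\\ \min\{k\in\mathbb N:\ z_k\ge A(J)\text{ or }k\ge2K\},&3/2<p\le K,\\0,&p>K,\end{cases}$$
where $\mathbb N=\{1,2,\dots\}$. The number $\nu(J)$ does not depend on how $J$ is cut later. The next two lemmas show that on average it is at least about $(1+w)A(J)$, and that it rarely exceeds the number of pieces needed to leave no long one. Let
$$T(J)=\bigl(\nu(J)-(1+w)A(J)\bigr)\mathbf 1\{J\text{ is a block}\}.$$

**LEMMA 5.3.** *For all $s>K/2$ and $0<p<s$,*
$$E_{Q_s}T(J)\ge-Cw^2,\qquad E_{Q_s}|T(J)|^{5/4}\le C\lambda.$$

*Proof.* By symmetry let $J$ be the left piece, and write $E=E_{Q_s}$. The moment bound follows from $\nu\le3K$ and Lemma 5.1, applied conditionally on $\xi$ when $p>K$. For the mean there are four cases.

*Case 1: $p\le3/2$.* Let $\tau^2=\sigma^2p(1-p/s)$. The piece is long exactly when $\xi<p$. By (17) and (18),
$$ET\ge1-p-wp+(1-12w)\Psi\left(\frac{1-p}\tau\right)-Cw^2.\tag{19}$$
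If $p\le1-w$, then $1-p-wp\ge0$ and we are done. If $p>1$, the value of $\Psi$ is at least $1/2$, and it is $1-o(1)$ when $p\ge5/4$. The right side of (19) is then positive.

If $1-w<p\le1$, then $\tau\ge(1-Cw)\sigma$, because $1/s\le512w$. With $y=(1-p)/\tau\ge0$, (4) and (19) give
$$ET\ge(1-Cw)\bigl(y\sigma+\Psi(y)\bigr)-w-Cw^2\ge-Cw^2.$$

*Case 2: $3/2<p\le\log^2\lambda$.* Let $k\ge2$ be an integer nearest to $p$, and now let $\tau^2=\operatorname{Var}\Gamma\sim\frac43\sigma^2p^3$. On $G$ we have $A=p+o(1)$ and $A\ge p+\Gamma$, so $\nu\ge k+\mathbf 1\{p+\Gamma>z_k\}$. By (17) and (18),
$$ET\ge k-p-1.01wp+(1-o(1))\Psi\left(\frac{z_k-p}\tau\right).\tag{20}$$
This is nonnegative if $p\le k-1.01wp$. It is also nonnegative if $p>z_k$, since the value of $\Psi$ is then at least $1/2$, and is $1-o(1)$ when $p\ge k+1/4$.

In the remaining range $p\sim k$, and
$$\frac{z_k-p}\tau\le(1+o(1))\,a\,\frac{1.01k+\frac56\sqrt k}{\sqrt{4/3}\;k^{3/2}}\le0.99a.$$
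Here we used that the fraction decreases in $k$ and is less than $0.98$ at $k=2$. The last term of (20) is therefore at least $\sigma^{0.9801+o(1)}$. The other terms sum to at least $-3wp=-\sigma^{1+o(1)}$. Thus $ET\ge0$.

*Case 3: $\log^2\lambda<p\le K$.* By (15), $\tau^2=\operatorname{Var}\Gamma\ge\sigma^2p^3/3$, so $wp/\tau=o(1)$. The points $z_k$ are at least 1 apart, and the values of a normal density of variance $\tau^2$ at points so spaced sum to at most $1+1/\tau$. Hence
$$P_s\bigl(z_k-5wp\le p+\Gamma\le z_k\text{ for some }k\bigr)\le5wp(1+1/\tau)\le\tfrac5{256}+o(1).\tag{21}$$
On $G$ we have $p+\Gamma\le A\le p+\Gamma+wp$ and $A\le2p$. So on $G$, $z_\nu\ge A$ and $z_\nu-\nu\le w\sqrt{3p}=o(wp)$. On $G$ and outside the event in (21) we even have $z_\nu\ge A+4wp$. By (17) this occurs with $Q_s$-probability at least $0.9$. Using (18),
$$ET\ge(3.6-1-o(1))wp\ge0.$$

*Case 4: $p>K$.* If $J$ is a block, then $\xi\ge2p/K$, and so $\xi-1\ge p/K\ge1$. Lemma 5.1, the sixth moment of the normal law, and $r\le\sigma^2p$ bound the probability of this by
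$$60r^3(K/p)^5\le60(\sigma^2K)^3\le60\sigma^3.$$
Given $\xi$, the expected mass of such a block is at most $CK$. Hence $ET\ge-C\sigma^2\ge-Cw^2$. ∎

**LEMMA 5.4.** *Suppose that a block $J$ is divided into $N$ intervals $I$, none of them long. Suppose that, given the information producing this division, they carry independent paths with laws $Q_{s(I)}$. Then the conditional mean of $(\nu(J)-N)^+$ is at most $C\sigma^2$.*

*Proof.* If $p\le3/2$, or $p>K$, or $N\ge2K$, then $\nu\le N$. So assume $3/2<p\le K$ and $N<2K$. We may compute under the product of the laws $P_{s(I)}$, at the cost of a factor $(1-e^{-\lambda})^{-N}\le2$.

Apply (15) and (16) to each whole interval $I$. Outside an event of probability $8K\lambda^{-24}$,
$$A(J)\le N+\Gamma'+256w^2N,$$
where $\Gamma'$ is centered normal with variance at most $\sigma^2N/3$. Note that $256w^2N=o(w\sqrt N)$.

If $\nu>N$, then $A(J)>z_N$, which requires $\Gamma'>(\frac56-o(1))w\sqrt N$. Since $w\ge a\sigma$ and $\frac56\sqrt3>\sqrt2$, this has probability at most $e^{-a^2}=2\pi\sigma^2$. Similarly, $\nu>N+1$ requires $\Gamma'>1/2$, which has probability at most $e^{-1/(8\sigma)}$. As $\nu\le3K$, the lemma follows. ∎

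We now combine these estimates over a whole path. Fix $\eta>0$ and let $F=[0,1]\setminus(t^*-\eta,t^*+\eta)$. Measure sizes and masses from the level $M$. The first $n$ observations divide $F$ into at most $n+2$ intervals, which we call *cells*. Let $N_{\rm long}$ and $A_{\rm long}$ be the number and the total mass of the long cells.

**THEOREM 5.1.** *Let $n$ be large and $\frac12\log n\le\lambda\le\log n$. For any algorithm, the following holds outside an event of probability $Cn^{-1/5}$. If $F$ consists of two intervals of size greater than $K$, then*
$$(1+w)A(F)\le n(1+Cw^2)+3KN_{\rm long}+2A_{\rm long}.$$

*Proof.* Condition on the seed, on $(t^*,M,X(1))$, and on the path within distance $\eta$ of $t^*$. This determines whether the hypothesis on $F$ holds; assume that it does. The two components of $F$ then carry independent paths with laws of the form $Q_s$. Declare them free.

Whenever an observation falls in the interior of a free interval, classify the two pieces as free or as blocks. Other observations leave the classification unchanged. After $n$ steps, $F$ is divided into blocks and free intervals, and each remaining free interval is a long cell.

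First use the filtration that reveals, along with the observations, the whole path on each block at the moment it is formed. By induction and the Markov property, the free intervals still carry independent paths with laws $Q_s$. Let $d_i$ be the sum of $T(J)$ over the pieces classified at step $i$. By Lemma 5.3, its conditional mean is at least $-Cw^2$, and $E|d_i|^{5/4}\le C\lambda$.

For martingale differences $e_i$ one has $E|\sum e_i|^{5/4}\le2\sum E|e_i|^{5/4}$ (von Bahr and Esseen [13]). Apply this to the conditionally centered $d_i$, and use Markov's inequality at $nw^2$. Outside probability $Cn^{-1/5}$,
$$(1+w)\sum_{\text{blocks}}A(J)\le\sum_{\text{blocks}}\nu(J)+Cnw^2.\tag{22}$$

Next condition only on the initial information and the $n$ observations. These determine the blocks, their nominal sizes, and the cells. The cells carry independent paths with laws $Q_s$. Let $N(J)$ be the number of cells in $J$. For the blocks containing no long cell, the variables $(\nu(J)-N(J))^+$ are independent and bounded by $3K$, and Lemma 5.4 bounds their means. By Chebyshev's inequality their sum is at most $Cn\sigma^2$, outside probability $C\lambda^3/n$. There are at most $N_{\rm long}$ other blocks. Thus
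$$\sum_{\text{blocks}}\nu(J)\le n+2+Cn\sigma^2+3KN_{\rm long}.$$
Insert this in (22) and add the mass of the free intervals. ∎

## 6. ASYMPTOTIC ERROR ANALYSIS

For real $c$ and large $n$ define
$$\varepsilon_n(c)=\exp\left(-\frac n{2\Lambda(\log n)+c\log\log n}\right).$$
In proving lower bounds we treat $X(1)$ as observed from the outset and include it in $M_n$. This can only reduce the error.

**PROPOSITION 6.1.** *There are a constant $c>0$ and events $\Omega_n$, not depending on the algorithm, such that almost surely $\Omega_n$ holds for all large $n$, and for every algorithm*
$$P\bigl(\Omega_n\cap\{\Delta_n\le\varepsilon_n(-c)\}\bigr)\le C(\log n)^{-3}.$$

*Proof.* We choose $c$ at the end; for large $n$ the constants below do not depend on it. Put
$$\varepsilon=e^{-L}=\varepsilon_n(-c),\qquad\eta=n^6\varepsilon^2,\qquad\lambda=\log n-40\log\log n.$$
Let $\Omega_n$ be the event that $F$ consists of two intervals of size greater than $K$, that $Y\ge n\varepsilon$ on $F$, and that
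$$\int_FY^{-2}\ge4L-n^{2/3}.\tag{23}$$
By (6) and (8), almost surely $\Omega_n$ holds for all large $n$.

We first show that an algorithm with small error leaves few long cells. Write $s'$ and $A'$ for size and mass measured from the level $M_n-\varepsilon$. Given the seed and the observations, the probability that $\Delta_n\le\varepsilon$ is, as in [6],
$$\Pi=\prod_{\text{gaps }I}\left(1-e^{-\lambda/s'(I)}\right).$$
Hence $P(\Delta_n\le\varepsilon,\ \Pi<\lambda^{-3})\le\lambda^{-3}$. When $\Pi\ge\lambda^{-3}$,
$$\sum_Ie^{-\lambda/s'(I)}\le3\log\lambda,\qquad\max_Is'(I)\le\lambda^4.\tag{24}$$
Given in addition that $\Delta_n\le\varepsilon$, the path on the gap $I$ has law $Q_{s'(I)}$. By Lemma 5.1 and Markov's inequality, after excluding a further event of probability $C\lambda^{-3}$ we have
$$\sum_IA'(I)^{5/4}\le n\lambda^8.\tag{25}$$

Assume now that $\Omega_n$, $\Delta_n\le\varepsilon$, (24), and (25) all hold. On $F$,
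$$X-(M_n-\varepsilon)\le Y+\varepsilon\le(1+1/n)Y.$$
A long cell that is a gap therefore has $s'(I)>(1+1/n)^{-2}>\lambda/(\lambda+1)$. All cells but at most two are gaps, so (24) gives
$$N_{\rm long}\le3e^{\lambda+1}\log\lambda+2\le n\lambda^{-37}.$$
Every cell lies in a gap. By Hölder's inequality and (25),
$$A_{\rm long}\le2(n\lambda^{-37})^{1/5}(n\lambda^8)^{4/5}=2n/\lambda.$$

Outside the exceptional event of Theorem 5.1, it follows that $(1+w)A(F)\le n(1+Cw^2)$. By (23), $2\Lambda(\lambda)L\le n(1+Cw^2)$. Since $\lambda w^2=O(\log\lambda)$ and $\Lambda'<2$,
$$\frac nL\ge2\Lambda(\lambda)-C\log\lambda\ge2\Lambda(\log n)-C_1\log\log n$$
for an absolute constant $C_1$. For $c>C_1$ this contradicts the definition of $L$. Thus $\Omega_n\cap\{\Delta_n\le\varepsilon\}$ is contained in the events we excluded. ∎

We can now prove the main theorem.

**THEOREM 6.1.** *There is an absolute constant $c_0$ with the following properties.*

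*(i) For the algorithm of Section 2, almost surely $\Delta_n\le\varepsilon_n(c_0)$ for all large $n$.*

*(ii) For every algorithm, almost surely $\Delta_n>\varepsilon_n(-c_0)$ for all large $n$. Moreover, $P(\Delta_n\le\varepsilon_n(-c_0))\to0$ uniformly over all algorithms.*

*(iii) Part (ii) remains true with $|\widehat M_n-M|$ in place of $\Delta_n$, for any estimates $\widehat M_n$ computed from the seed and the first $n$ observations.*

*Proof.* (i) There are countably many runs, so the almost sure statements of Section 4 apply to the last run given by Theorem 3.1. Let $n_j$ be the total number of observations made by the end of its stage $j$ and the following check. Put $L_j=\frac12\ell_j\log2$.

By Lemma 4.2 and (5), for each run the sum of $D_j\lambda_j^5/\ell_j$ over the irregular stages has finite mean. By Kronecker's lemma and Proposition 4.1, the irregular stages up to $j$ make $o(\ell_j)$ observations in total.

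Apart from finitely many, the regular stages up to $j$ have sets $S$ with disjoint interiors, on which $Y\ge2^{-\ell_{j+1}/2}$. By (6), these sets lie at distance at least $2^{-\ell_{j+1}}\ell_{j+1}^{-3}$ from $t^*$. By (8), the integral of $Y^{-2}$ over their union is at most $4L_{j+1}+CL_{j+1}^{2/3}$.

Sum (11) and use $L_{j+1}-L_j=O(\lambda_j^6)$. The earlier runs and the initial part of the last run contribute a finite amount, and there is one check per stage. We obtain, for large $j$,
$$n_j\le L_j\bigl(2\Lambda(\lambda_j)+C\log\lambda_j\bigr).$$
For $n_{j-1}\le n<n_j$, (9) gives $\log(1/\Delta_n)\ge L_j-\log b_j$. Also $n\ge\ell_j$, since every depth takes an observation, and so $\lambda_j\le\log n+8\log\log n$. Therefore
$$\frac n{\log(1/\Delta_n)}\le2\Lambda(\lambda_j)+C\log\lambda_j\le2\Lambda(\log n)+C\log\log n.$$

(ii) The uniform statement follows from Proposition 6.1, because $P(\Omega_n)\to1$. For the almost sure statement let $m_k=\lceil e^{\sqrt k}\rceil$. Then $\sum_k(\log m_k)^{-3}<\infty$, so almost surely $\Delta_{m_k}>\varepsilon_{m_k}(-c)$ for all large $k$. If $m_{k-1}<n\le m_k$, then $m_k\le n(1+C/\log n)$. Hence, for large $n$,
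$$\Delta_n\ge\Delta_{m_k}>\varepsilon_n(-c-1).$$

(iii) Given the seed and the observations, $\Delta_n$ has distribution function $d\mapsto\prod_I(1-e^{-q_I(d)})$, where for a gap $I=[u,v]$
$$q_I(d)=\frac{2(X(u)-M_n+d)(X(v)-M_n+d)}{v-u}.$$
Since $d\,q_I'(d)\le2q_I(d)$ and $2qe^{-q}\le1$, the conditional density of $\log\Delta_n$ is at most $n+1$.

The inequality $|\widehat M_n-M|\le n^{-3}\Delta_n$ confines $\log\Delta_n$ to an interval of length at most $3n^{-3}$ determined by the seed and the observations. Its probability is thus $O(n^{-2})$, which is summable. Finally, $n^{-3}\varepsilon_n(-c-1)\ge\varepsilon_n(-c-2)$ for large $n$. ∎

Parts (i) and (ii) prove (3). Inverting them gives the complexity of the problem at any fixed confidence.

**COROLLARY 6.1.** *Fix $0<\delta<1$. As $L=\log(1/\varepsilon)\to\infty$, the least $n$ for which some algorithm satisfies $P(\Delta_n\le\varepsilon)\ge1-\delta$ is*
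$$2L\,\Lambda(\log L)+O(L\log\log L)=2L\log L+(2\sqrt2+o(1))\,L\sqrt{\log L\,\log\log L}.$$

*Proof.* Let $n_\pm=\lfloor2L\Lambda(\log L)\pm c_1L\log\log L\rfloor$. For large $L$ we have $0\le\log n_\pm-\log L\le2\log\log L$. Since $1<\Lambda'<2$, a large enough constant $c_1$ gives
$$\varepsilon_{n_+}(c_0)\le\varepsilon\le\varepsilon_{n_-}(-c_0).$$
By Theorem 6.1, the best success probability tends to 1 with $n_+$ observations and to 0 with $n_-$ observations. ∎
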